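# How Accurately Can Class-Priors Be Estimated from Single Positive Labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-positive multi-label learning (SPMLL), each training example reveals one of its relevant labels. The CRISP framework of Liu et al. estimates class-priors from such data and then uses them to train a classifier. We determine the limits of both steps in the following model. There are $d$ instances with an unknown distribution. Each has a noise-free set of at most $k$ labels, where $2\le k\le d^{1-\eta}$ for a fixed $\eta>0$, and the revealed label is uniform on that set. We prove that the minimax error of estimating a class-prior from $n$ examples has order

$$\min\left\{1,\ \frac1{\sqrt n}+\frac dn\min\left\{\frac{k^{2/3}}{\log d},\sqrt{\frac{k}{\log d}}\right\}\right\}.$$

The upper and lower bounds match up to a factor depending only on $\eta$, and the rate changes form at $k\asymp\log^3d$. If there are at least $2k$ classes, we also prove that supplying the exact class-priors improves the minimax Hamming risk only by a factor tending to one as $d\to\infty$.

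## 1 Introduction

Multi-label learning asks for the whole set of labels relevant to an instance. Single-positive multi-label learning (SPMLL) asks for it when each training example carries only one of them. The standard benchmarks choose this label uniformly from the relevant set [2, 3].

Liu, Xu, Wang and Geng [1] proposed class-priors as a substitute for the missing supervision. Their framework, CRISP, has two guarantees. The first bounds the error of the estimated priors by a root-$n$ term plus a term depending on an auxiliary classifier. The second bounds the excess risk of a classifier trained with the true priors.

Both proofs treat the examples annotated with class $j$ as a sample from $p(x\mid y_j=1)$. Under uniform annotation, however, an instance with $K$ labels is down-weighted by $1/K$, and $K$ is not observed. This leaves open how well any method can estimate the priors, and how much it can gain from them.

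We answer both questions for noise-free labels on a space of $d$ instances, with uniform annotation and at most $k\le d^{1-\eta}$ labels per instance. Put

$$\Lambda=\min\left\{\frac{k^{2/3}}{\log d},\ \sqrt{\frac{k}{\log d}}\right\}.$$

Our contributions are as follows.

- **Estimation.** We construct an estimator, RECAP (REcapture-based ClAss-Prior estimation), with error $O(n^{-1/2}+d\Lambda/n)$. Estimating the size of even one label set can take order $\sqrt k$ annotations. RECAP attains any fixed accuracy with only $O(\Lambda)=o(\sqrt k)$ annotations per instance on average.
- **Lower bound.** No estimator has a better rate. This remains true when the estimator is given a classifier that has no false positives and detects at least half of the positives.
- **Classification.** With at least $2k$ classes, predicting exactly the observed labels is asymptotically minimax, including the leading constant, even among learners that know all the priors.

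In particular, neither guarantee of [1] can be extended to uniform annotation by any algorithm (Section 5).

## 2 Related Work

Cole et al. [2] introduced SPMLL, and Arroyo et al. [3] studied non-uniform annotation empirically. The estimator in CRISP adapts the method of Garg et al. [4] for positive-unlabeled data, which assumes an unbiased positive sample. Cohen et al. [5] study our annotation model and give precision and recall guarantees for finite hypothesis classes. Hanneke et al. [6] characterize when one correct label can be predicted from arbitrary demonstrations. We know of no earlier minimax rate for class-priors in our model.

Our methods come from the estimation of functionals on large alphabets. Valiant and Valiant [7] showed that entropy and support size can be estimated from a logarithmic factor fewer samples than the alphabet size. Jiao et al. [8] and Wu and Yang [9, 10] obtained sharp rates by polynomial approximation and moment matching, and we follow their general scheme. Wu and Yang [11] also showed that integrality constraints can change such rates. In these problems each symbol has one unknown parameter. Here each instance has two, a continuous frequency and an integer cardinality, and the rate depends on their interaction.

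Estimating the size of one set from repeated draws is classical [12] and takes order $\sqrt k$ draws [13]. Murai et al. [14] study many sets whose elements are sampled at a common known rate, whereas our rates are unknown and vary by instance. The cube-root degree threshold for polynomials in $1/K$ is known from quantum collision lower bounds [15, 16]. Our Lemma A.2 is a dual form of Zhandry's interpolation argument [16], and Lemma A.3 is a quantitative form of Lorentz's theorem on incomplete polynomials [17]. What is new is their combination into a lower bound of order $dk^{2/3}/(n\log d)$, the second regime, and an estimator that matches both.

## 3 Preliminaries

Let $[d]=\{1,\dots,d\}$ be the instance space and $[c]$ the set of classes. A problem consists of a probability vector $(p_x)_{x\in[d]}$ and label sets $Y_x\subseteq[c]$ of sizes $1\le K_x\le k$. We write $\mathcal P$ for the set of all such problems.

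The training set $\mathcal D$ consists of $n$ independent pairs $(x,\gamma)$, where $x\sim p$ and $\gamma$ is uniform on $Y_x$. An instance may recur, and it is annotated afresh each time. The class-priors and the Hamming risk of $f:[d]\to[0,1]^c$ are

$$\pi_j=\sum_xp_x\mathbf 1(j\in Y_x),\qquad \mathcal R(f)=\sum_xp_x\sum_{j=1}^c\big|f^j(x)-\mathbf 1(j\in Y_x)\big|.$$

This is the absolute-loss risk used in [1], and its minimum is zero. Estimators may use $d$, $k$ and $\eta$, and may be randomized.

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend at most on $\eta$. The total variation norm of a signed measure is $\|\cdot\|$.

## 4 The Proposed Method and Its Optimality

### 4.1 The RECAP Algorithm

The starting point is the identity $\pi_j=\mathbb E[K_x\mathbf 1(\gamma=j)]$. Because it averages over many instances, the estimate of each $K_x$ may be very noisy, provided its bias is small.

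The first ingredient marks the first $t$ labels seen at an instance and counts how often they are recaptured.

**Lemma 4.1.** *Let $1\le m\le t$ be integers. Consider independent uniform draws from an unknown set of size $K$, and let $\tau$ be the index of the first repeated value. There is a statistic $S_{t,m}$ of the first $3t$ draws such that*

$$\left|1-\frac{\mathbb ES_{t,m}}K\right|\le\frac{2K}{mt^2},\qquad |S_{t,m}|\le7^m\tau^2 .$$

*It is unbiased when $t>K$.*

We can afford $m$ up to a small multiple of $\log d$. The statistic then becomes useful at $t\asymp\max\{k^{1/3},\sqrt{k/\log d}\}$. Many instances may occur fewer times than this. The second ingredient extrapolates to them from the instances that happen to occur more often.

**Lemma 4.2.** *For integers $a\ge1$ and $m\ge12$, there is a function $w_{a,m}$ on the nonnegative integers that equals $1$ for $N<a$, equals $0$ for $N\ge2am$, and satisfies $|w_{a,m}|\le12^{2am}$. For every $\lambda\ge0$ and $N\sim\mathrm{Poi}(\lambda)$, it also satisfies*

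$$\lambda\,|\mathbb E\,w_{a,m}(N)|\le16a/m .$$

Both objects are constructed explicitly in Appendix A.1. Set

$$\ell=\left\lceil\frac{\eta\log d}{32}\right\rceil,\qquad t_*=\max\{k^{1/3},\sqrt{k/\ell}\},\qquad N_*=\lceil6k\log d\rceil .$$

For $i\ge0$, let $t_i=2^i\lceil t_*\rceil$, $a_i=3t_i$, $m_i=\min\{t_i,\ell\}$ and $S_i=S_{t_i,m_i}$. Let $S_{-1}=0$, and put

$$w_i(N)=\begin{cases}w_{a_i,\lfloor\ell/a_i\rfloor}(N)&\text{if }12a_i\le\ell,\\ \mathbf 1(N<a_i)&\text{otherwise.}\end{cases}$$

At an instance with $N$ annotations, we estimate the cardinality by

$$\hat K=\sum_{i\ge0}\big(1-w_i(N)\big)(S_i-S_{i-1}).\tag{1}$$

The $i$-th term vanishes when $N<a_i$, so the sum is finite and uses only observed labels. Weighted telescoping sums of this kind are familiar from debiasing in simulation [18].

> **Algorithm 1: RECAP for class $j$**
>
> 1. Draw two independent $\mathrm{Poi}(n/4)$ sizes. If their sum exceeds $n$, return $0$. Otherwise take two disjoint subsamples of these sizes.
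> 2. For each instance $x$, let $N$ and $N'$ be its counts in the two subsamples. Let $N'_j$ be the count of $(x,j)$ in the second.
> 3. If $N<N_*$, compute $\hat K$ from the first subsample by (1) and set $Z_x=N_j'\hat K$. Otherwise set $Z_x=N'\cdot\mathbf 1\big((x,j)\text{ occurs in the first subsample}\big)$.
> 4. Return $\hat\pi_j=\frac4n\sum_xZ_x$, clipped to $[0,1]$.

### 4.2 Estimation Error Bounds

**Theorem 4.3 (upper bound).** *Fix $\eta\in(0,1)$ and let $2\le k\le\min\{c,d^{1-\eta}\}$. For all $n\ge1$ and $j\in[c]$, RECAP satisfies*

$$\sup_{\mathcal P}\mathbb E|\hat\pi_j-\pi_j|\lesssim\min\left\{1,\frac1{\sqrt n}+\frac{d\Lambda}n\right\}.$$

The proof is in Appendix A.2. For the lower bound it suffices to consider problems with a large, known, purely positive region. Let $\mathcal P_j^\circ\subset\mathcal P$ consist of the problems with $Y_d=\{j\}$ and $p_d\ge1/2$.

**Theorem 4.4 (lower bound).** *Let $2\le k\le\min\{c,d\}$. For all $n\ge1$ and $j\in[c]$, with an absolute implied constant,*

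$$\inf_{\hat\pi_j}\sup_{\mathcal P_j^\circ}\mathbb E|\hat\pi_j-\pi_j|\gtrsim\min\left\{1,\frac1{\sqrt n}+\frac{d\Lambda}n\right\}.$$

The proof is in Appendix A.3. The exponent $2/3$ comes from two cancellations. First, two distributions of cardinalities with very different means can be indistinguishable at instances seen at most $a\asymp k^{1/3}$ times. Second, a dependence between frequency and cardinality can hide the difference at instances seen more often. This is possible until the average count per instance reaches order $a^2/\log d$.

### 4.3 Classification with Known Class-Priors

Let $\hat f_{\rm AN}^{\,j}(x)=\mathbf 1((x,j)\in\mathcal D)$. This rule assumes that every unobserved label is negative and uses no priors. Put

$$p_0=\min\left\{\frac1d,\frac k{n+1}\right\},\qquad B=dkp_0\left(1-\frac{p_0}k\right)^n\asymp\min\left\{k,\frac{dk^2}n\right\}.$$

**Theorem 4.5.** *Let $d\ge2$, $c\ge2k$ and $n\ge1$. Then $\sup_{\mathcal P}\mathbb E\mathcal R(\hat f_{\rm AN})\le B$. Every learner $\hat f$ that is given $\mathcal D$, $p$ and $(\pi_1,\dots,\pi_c)$ satisfies*

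$$\sup_{\mathcal P}\mathbb E\mathcal R(\hat f)\ge\left(1-\frac1d-2e\sqrt{\frac{k\log d}d}\right)B .$$

The proof is in Appendix A.4. For $k\le d^{1-\eta}$, the factor tends to one as $d\to\infty$, uniformly in $n$.

## 5 Further Analysis

### 5.1 Sample Complexity

Let $2\le k\le d^{1-\eta}$ and $c\ge2k$. For $\varepsilon$ below a small absolute constant, the theorems give the following optimal orders.

| Task | Number of examples |
|---|---|
| Prior to error $\varepsilon$, when $k\le\log^3d$ | $\varepsilon^{-2}+\dfrac{dk^{2/3}}{\varepsilon\log d}$ |
| Prior to error $\varepsilon$, when $k\ge\log^3d$ | $\varepsilon^{-2}+\dfrac d\varepsilon\sqrt{\dfrac k{\log d}}$ |
| Hamming risk $\varepsilon k$, with or without priors ($d$ large) | $dk/\varepsilon$ |

At fixed accuracy, estimating a prior is cheaper than learning the classifier by a factor of order $\max\{k^{1/3}\log d,\sqrt{k\log d}\}$.

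### 5.2 Consequences for the Guarantees of CRISP

On $\mathcal P_j^\circ$, the classifier $f^j(x)=\mathbf 1(x=d)$ has false-positive rate zero and true-positive rate at least $1/2$. With high probability, at least $n/3$ examples are annotated $j$. The bound of [1, Theorem 4.1] would therefore give expected error $O(\sqrt{\log n/n})$, uniformly in $d$. At $n=\lceil d\Lambda\rceil$, Theorem 4.4 shows that every estimator has constant worst-case error.

Next take $c=2k$, $d=k^2$ and $n=dk$. The class of all $[0,1]$-valued functions on $[d]$ has Rademacher complexity at most $\sqrt{d/n}$. The bound of [1, Theorem 4.2] would give risk $O(\sqrt k)$ at any fixed confidence level. Theorem 4.5 gives worst-case expected risk at least $(1/e-o(1))k$, while the risk never exceeds $2k$.

Thus both guarantees need their implicit assumption of unbiased positive samples, and changing the algorithm cannot remove it. Our results do not contradict them under that assumption.

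### 5.3 Scope

The lower bounds hold in every model that contains ours. The upper bound uses recurring instances, and $d$ cannot be replaced in it by a VC dimension, as the following example shows.

Let $k$ be even and let $x$ be uniform on $\mathbb F_2^v$. In one problem, all $k$ labels are always relevant. In another, for each $i\le k/2$, label $2i-1$ is relevant when $\langle\theta_i,x\rangle=0$ and label $2i$ is relevant otherwise. The vectors $\theta_i$ are independent and uniform. Each label is an affine function, from a class of VC dimension $v+1$. The priors are $1$ in the first problem and, unless $\theta_i=0$, they are $1/2$ in the second.

The instance and the pair index $i$ have the same joint law in both problems. Given these, the annotations also have the same law, provided the instances assigned to each pair are linearly independent. If $n_i$ is the number assigned to pair $i$, independence fails with probability at most

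$$\sum_i\mathbb E\,2^{n_i-v}\le k\,e^{2n/k}2^{-v}.$$

So order $kv$ examples are needed when $v/\log k$ is large.

## 6 Conclusion

For noise-free, uniformly annotated SPMLL on $d$ instances with $2\le k\le d^{1-\eta}$, we have determined the minimax error of class-prior estimation up to constants. With at least $2k$ classes, we have also shown that exact priors leave the minimax Hamming risk asymptotically unchanged. These are worst-case statements, and priors may still help for structured hypothesis classes. RECAP is designed to attain the rate, and its constants are too large for us to recommend it in practice. We have not determined the rate when $k$ exceeds $d^{1-\eta}$ for every fixed $\eta$.

## A Appendix

### A.1 Proofs of Lemmas 4.1 and 4.2

For a polynomial $P=\sum_iP_iz^i$, let $\|P\|_R=\sum_i|P_i|R^i$. This norm is submultiplicative. Both constructions use a rescaled Fejér kernel.

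**Lemma A.1.** *For each $m\ge1$ there is a polynomial $H_m(z)=\prod_{i=1}^{m-1}(1-z/z_i)$ such that*

$$z_i\ge\frac8m,\qquad\sum_i\frac1{z_i}\le\frac m6,\qquad\|H_m\|_{2m}\le6^m,\qquad e^{-z}|H_m(z)|\le\frac2{mz}\quad(z>0).$$

*Proof.* Let $T_m$ be the Chebyshev polynomial. Put $F(x)=(1-T_m(1-2x))/(2m^2x)$ and $H_m(z)=F(z/(2m))$. Then

$$F(\sin^2\theta)=\frac{\sin^2m\theta}{m^2\sin^2\theta}.$$

So $F(0)=1$ and $F'(0)=-(m^2-1)/3$. The roots of $F$, with multiplicity, are $\sin^2(i\pi/m)\ge4/m^2$ for $1\le i<m$. This gives the first two claims.

The coefficients alternate in sign, so $\|H_m\|_{2m}=F(-1)\le T_m(3)\le6^m$.

Finally, $|T_m(1-2x)|\le1$ on $[0,1]$, and $|T_m(1-2x)|\le(4x)^m\le e^{2mx}$ for $x\ge1$. Hence $|F(x)|\le e^{2mx}/(m^2x)$ for all $x>0$, which is the last claim. ∎

**Proof of Lemma 4.1.** Since $\Pr(\tau=i)=\frac{i-1}K\Pr(\tau\ge i)$, we have the classical identity

$$\mathbb E\binom{\min\{\tau,t\}}2=\sum_{i=1}^t(i-1)\Pr(\tau\ge i)=K\Pr(\tau\le t).$$

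On the event $\tau>t$, let $b_s$ indicate that draw $t+s$ equals one of the first $t$ draws, for $1\le s\le2t$. Conditionally on this event, the $b_s$ are independent Bernoulli variables with mean $\rho=t/K\le1$. Let $\sigma$ be the index of the first success, truncated at $t$. Write $H_m=\sum_ih_iz^i$ and define

$$g=\sigma-\sum_{i=1}^{m-1}h_it^i\,\frac{\mathbf 1(b_1+\dots+b_{t+i-1}=i-1)}{\binom{t+i-1}{i-1}},$$

$$S_{t,m}=\binom{\min\{\tau,t\}}2+t\,g\,\mathbf 1(\tau>t).$$

The conditional mean of $\sigma$ is $(1-(1-\rho)^t)/\rho$. That of the $i$-th fraction is $\rho^{i-1}(1-\rho)^t$. So the conditional mean of $g$ is $\big(1-(1-\rho)^tH_m(t\rho)\big)/\rho$. For $t\le K$ it follows that

$$1-\mathbb ES_{t,m}/K=\Pr(\tau>t)\,(1-\rho)^tH_m(t\rho).$$

By Lemma A.1, this is at most $2/(mt\rho)=2K/(mt^2)$ in absolute value. If $t>K$, then $\tau\le t$ always, and the statistic is unbiased.

Since $\binom{t+i-1}{i-1}\ge t^{i-1}/(i-1)!$ and $(i-1)!\le(2m)^i$, we have $|g|\le t\|H_m\|_{2m}\le6^mt$. Therefore $|S_{t,m}|\le(\tfrac12+6^m)\tau^2\le7^m\tau^2$. ∎

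**Proof of Lemma 4.2.** We multiply a power of a kernel by a Taylor polynomial of its reciprocal, as in the construction of maximally flat filters [19].

Let $G(z)=e^{-z}H_m(z)$ and $z_0=2/m$. The Taylor series of $G^{-2a}$ has nonnegative coefficients and converges for $|z|<4z_0$. Let $V$ be its truncation at degree $a-1$, and put $P=H_m^{2a}V$. Define $w=w_{a,m}$ by

$$\sum_{N\ge0}w(N)\frac{\lambda^N}{N!}=P(z),\qquad z=\frac\lambda{2a}.$$

Then $\mathbb Ew(N)=G(z)^{2a}V(z)=1+O(\lambda^a)$ as $\lambda\to0$. Hence $w(N)=1$ for $N<a$. Since $\deg P<2am$, we have $w(N)=0$ for $N\ge2am$.

For $m\ge12$, Lemma A.1 gives $G(z_0)\ge1-z_0-z_0m/6\ge1/2$. Thus $V(z_0)\le4^a$, and

$$V(z)\le4^a(z/z_0)^{a-1}\qquad(z\ge z_0).$$

For $0\le z<4z_0$ we have $0\le G^{2a}V\le1$. For $z\ge4z_0$, the bound $|G(z)|\le z_0/z$ gives

$$|G^{2a}V|\le(z_0/z)(4z_0/z)^a\le z_0/z .$$

In both cases $\lambda|\mathbb Ew(N)|\le2a\cdot4z_0=16a/m$.

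Finally, $N!\le(2am)^N$ for $N<2am$. Therefore

$$|w(N)|=\frac{N!\,|P_N|}{(2a)^N}\le\|P\|_{2m}\le6^{2am}V(2m)\le6^{2am}(2m)^{2a}\le12^{2am}.\qquad∎$$

### A.2 Proof of Theorem 4.3

By Chebyshev's inequality, Step 1 returns $0$ with probability at most $2/n$. We may therefore analyze two independent Poisson samples with no size limit, at an additive cost of $2/n$. In this experiment the $Z_x$ are independent, and $Z_x=0$ when $j\notin Y_x$.

Fix $x$ with $j\in Y_x$. Write $\lambda=np_x/4$, $K=K_x$ and $Z=Z_x$. Then $N,N'\sim\mathrm{Poi}(\lambda)$ and $N'_j\sim\mathrm{Poi}(\lambda/K)$. Regard the first-sample labels at $x$ as the beginning of an infinite sequence independent of $N$.

We use the identity

$$\lambda\,\mathbb E\phi(N)=\mathbb E[N\phi(N-1)].\tag{2}$$

The assumptions imply $d\ge3$, $\ell\le\log d$ and $\Lambda\ge\sqrt k/\log d$.

**Bias.** Let $\Delta_i=\mathbb E(S_i-S_{i-1})/K$. By Lemma 4.1, $\Delta_i=0$ when $t_i>2k$, and $\sum_i\Delta_i=1$. The same lemma gives

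$$|\Delta_i|\le\frac{18k}{t_i^2m_i}.\tag{3}$$

For $i\ge1$, this uses $t_{i-1}^2m_{i-1}\ge t_i^2m_i/8$. For $i=0$, it uses $t_0^2m_0\le8t_*^2\min\{t_*,\ell\}=8k$.

We also have

$$\lambda|\mathbb Ew_i(N)|\le288\,t_im_i/\ell .\tag{4}$$

Indeed, if $12a_i\le\ell$, then $m_i=t_i$ and Lemma 4.2 gives the bound $32a_i^2/\ell$. Otherwise $m_i\ge\ell/36$, and (2) gives $\lambda\Pr(N<a_i)\le a_i$.

The conditional mean of $Z$ is

$$\mathbb E[Z\mid N]=\begin{cases}\lambda\big(1-\sum_iw_i(N)\Delta_i\big)&N<N_*,\\ \lambda\big(1-(1-1/K)^N\big)&N\ge N_*.\end{cases}$$

Since $N_*\ge\max\{6k,2\ell\}$, every product $w_i(N)\Delta_i$ vanishes for $N\ge N_*$. Hence

$$\lambda-\mathbb EZ=\sum_i\Delta_i\,\lambda\,\mathbb Ew_i(N)+\lambda\,\mathbb E\big[(1-1/K)^N\mathbf 1(N\ge N_*)\big].$$

By (3) and (4), the sum is in absolute value at most a constant times

$$\sum_i\frac k{\ell t_i}\le\frac{2k}{\ell t_*}=2\min\left\{\frac{k^{2/3}}\ell,\sqrt{\frac k\ell}\right\}\lesssim\Lambda .$$

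By (2), the last term is at most $\sup_{s\ge N_*}(s+1)e^{-s/k}\le(N_*+1)d^{-6}\lesssim\Lambda$. So $|\mathbb EZ-\lambda|\lesssim\Lambda$.

**Variance.** At most $\ell$ indices in (1) have $12a_i\le\ell$, and for these $|w_i|\le12^{2\ell}$. The other nonzero terms have consecutive indices and telescope. Lemma 4.1 therefore gives

$$|\hat K|\le\big(2+2\ell(1+12^{2\ell})\big)7^\ell\tau^2\lesssim e^{8\ell}\tau^2 .$$

From $\Pr(\tau>t)\le e^{-t(t-1)/(2K)}$ we get $\mathbb E\tau^4\lesssim K^2$. By (2), $\lambda\Pr(N<N_*)\le N_*$ and $\lambda^2\Pr(N<N_*)\le N_*(N_*+1)$. The variables $\tau$ and $N$ and the second sample are mutually independent, so

$$\mathbb E\big[(Z-N')^2\mathbf 1(N<N_*)\big]\lesssim e^{16\ell}(K\lambda+\lambda^2)\Pr(N<N_*)\lesssim e^{16\ell}N_*^2 .$$

When $N\ge N_*$, we have $Z=N'$ unless $(x,j)$ is absent from the first sample. Thus

$$\mathbb E\big[(Z-N')^2\mathbf 1(N\ge N_*)\big]\le(\lambda+\lambda^2)e^{-\lambda/K}\le2k^2 .$$

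Using $e^{16\ell}\lesssim d^{\eta/2}$ and $k\le d^{1-\eta}$, we obtain

$$\operatorname{Var}Z\le2\lambda+2\,\mathbb E(Z-N')^2\lesssim\lambda+kd^{1-\eta/2}\log^2d\lesssim\lambda+d\Lambda^2 .$$

**Summation.** The sum $\sum_xZ_x$ estimates $n\pi_j/4$ with bias $\lesssim d\Lambda$ and variance $\lesssim n+d^2\Lambda^2$. Dividing by $n/4$ gives error $\lesssim n^{-1/2}+d\Lambda/n$. Clipping cannot increase the error, and it keeps the error at most one. ∎

### A.3 Proof of Theorem 4.4

We construct one signed measure on cardinalities and one on frequencies. Their product gives two families of problems that are hard to distinguish.

**Lemma A.2.** *Let $k\ge2$ and $r\ge0$ be integers with $49r^3\le k$. There is a signed measure $\beta$ on the integers in $[k/(8\max\{r,1\}^2),\,k]$ such that*

$$\int K\,d\beta=1,\qquad\int K^{-s}d\beta=0\quad(s=0,\dots,r),\qquad\|\beta\|\le41/k .$$

*Proof.* Take as nodes $k$, $\lceil k/2\rceil$ and $v_i=\lfloor M_i\rfloor$ for $1\le i\le r$, where $M_i=k/(4i^2)$. Then $k/(8r^2)\le v_i\le k/4$. For $l\ne i$,

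$$\frac1{|M_i-M_l|}=\frac{4i^2l^2}{k|i-l|(i+l)}\le\frac{4i^2r}k\le\frac{4i^2}{49r^2}<\frac12.\tag{5}$$

So the $r+2$ nodes are distinct. For each node $v$ put

$$\beta(v)=\frac1v\prod_{v'\ne v}\frac v{v-v'} .$$

The product is the value at $0$ of the Lagrange basis polynomial for $1/v$ among the reciprocals of the nodes. Interpolating $1,u,\dots,u^{r+1}$ at $u=0$ gives the moment identities.

It remains to bound the norm. A direct computation gives

$$\prod_{l\ne i}\frac{M_i}{|M_i-M_l|}=\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,(r!)^2}{(r-i)!\,(r+i)!}\le2e^{-i^2/(2r)} .$$

By (5) and the inequality $1-y\ge e^{-2y}$ on $[0,1/2]$,

$$|v_i-v_l|\ge|M_i-M_l|-1\ge|M_i-M_l|\,e^{-8i^2/(49r^2)} .$$

Since $8/49<1/2$, it follows that $\prod_{l\ne i}v_i/|v_i-v_l|\le2$. Including the two large nodes gives

$$|\beta(v_i)|\le\frac{2v_i}{(3k/4)(k/4)}\le\frac8{3ki^2}.$$

These terms sum to less than $5/k$. For either large node $v$, we have $\prod_l(1-v_l/v)\ge1-\pi^2/12>1/6$. So $|\beta(v)|\le6/\lfloor k/2\rfloor\le18/k$. ∎

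**Lemma A.3.** *For integers $1\le a\le D$, there is a signed measure $\alpha$ on $I=[a^2/(81D^2),\,1]$ such that*

$$\|\alpha\|=1,\qquad\int d\alpha\ge\tfrac12,\qquad\int y^s\,d\alpha=0\quad(s=a,\dots,D).$$

*Proof.* By the Hahn–Banach and Riesz theorems, it suffices to show that the constant $1$ has distance at least $1/2$ from the span of $y^a,\dots,y^D$ in $C(I)$.

Suppose that $|1-y^aq(y)|\le1/2$ on $I$, with $\deg q\le D$. Put $b=a^2/(9D^2)\le1/9$. Then $|q|\le\frac32b^{-a}$ on $[b,1]$. Chebyshev's extremal inequality gives, on $[0,b]$,

$$|q|\le\tfrac32b^{-a}\,T_D\!\left(\frac{1+b}{1-b}\right)\le\tfrac32b^{-a}\left(\frac{1+\sqrt b}{1-\sqrt b}\right)^D\le\tfrac32b^{-a}e^{3D\sqrt b}=\tfrac32(e/b)^a .$$

At $y=b/9\in I$ this yields $|y^aq(y)|\le\frac32(e/9)^a<\frac12$, a contradiction. ∎

From now on let $D=\lceil2\log_2d\rceil$. Let $Q_{\lambda,K}$ be the law of the following label sequence: choose a uniform $K$-subset of $[k]$, then draw $\mathrm{Poi}(\lambda)$ independent uniform labels from it.

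**Lemma A.4.** *There are $\lambda_0\gtrsim\Lambda$ and a signed measure $\nu$ on $[\lambda_0,81D^2\lambda_0]\times[k]$ such that $\|\nu\|\le1$ and*

$$\int\lambda\,d|\nu|=\lambda_0,\qquad\int\lambda\,d\nu=0,\qquad\int\frac{\lambda K}k\,d\nu\ge\frac{\lambda_0}{82},\qquad\left\|\int Q_{\lambda,K}\,d\nu\right\|\le D2^{-D}.$$

*Proof.* We take

$$\nu=\frac{\lambda_0}\lambda\,\alpha(d\lambda)\otimes\frac\beta{\|\beta\|}.$$

Here $\beta$ comes from Lemma A.2, and $\alpha$ is a signed measure on $[\lambda_0,81D^2\lambda_0]$ with $\|\alpha\|=1$ and $\int d\alpha\ge1/2$. All the claims about $\nu$ except the last follow from this form.

For the last claim, consider a sequence of length $N\ge1$ and its equality pattern, which is a partition of $[N]$. Given the pattern, the labels form a uniform injection of its blocks into $[k]$, whatever $K$ is. So it suffices to compare patterns.

Put $u=1/K$. When $s$ blocks are present, the next draw joins a given block with probability $u$ and opens a new block with probability $1-su$. This has two consequences.

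- **(a)** Each pattern probability is a polynomial in $u$ of degree at most $N-1$.
- **(b)** The absolute values of the coefficients of $u^i$, summed over all patterns, total at most $N^{2i}/i!$.

To see (b), replace each $1-su$ by $1+su$. The options at a step then sum to $1+2su$. So the total is dominated coefficientwise by $\prod_{s<N}(1+2su)$, and hence by $e^{N^2u}$.

We also use

$$\sum_{i>D}\frac{(D/6)^i}{i!}\le\sum_{i>D}(e/6)^i\le2^{-D}.\tag{6}$$

*Case 1: $k<49D^3$.* Take $r=\lfloor(k/49)^{1/3}\rfloor$ and $a=r+1\le D$. Let $\alpha$ be the image of the measure in Lemma A.3 under $y\mapsto Dy/12$. It is supported on $[\lambda_0,D/12]$, where

$$\lambda_0=\frac{a^2}{972D}\gtrsim\frac{k^{2/3}}{\log d}.$$

By (a), $\beta$ annihilates the contribution of every length $N\le a$, including $N=0$. The remaining lengths contribute at most

$$\lambda_0\sum_{N>a}\frac1{N!}\left|\int e^{-\lambda}\lambda^{N-1}d\alpha\right| .$$

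Expand the exponential. Every power $\lambda^i$ that appears has $i\ge a$, and $\alpha$ annihilates those with $i\le D$. The absolute coefficients of $\lambda^i$, summed over $N$, total at most $2^i/i!$. Since $\lambda\le D/12$, (6) bounds the contribution by $\lambda_02^{-D}\le D2^{-D}$.

*Case 2: $k\ge49D^3$.* Take $r=D$ and $N_0=\sqrt{k/(49D)}\ge D$. Let $\alpha$ be the unit mass at $\lambda_0=N_0/6\gtrsim\sqrt{k/\log d}$.

Lengths $N>N_0$ have total probability at most $(e/6)^{N_0}\le2^{-D}$. For $N\le N_0$, we have $N^2u\le8D/49<D/6$ on the support of $\beta$. Since $\beta$ annihilates $1,u,\dots,u^D$, (b) and (6) bound the contribution of these lengths by $2^{-D}$. The total is at most $2\cdot2^{-D}\le D2^{-D}$. ∎

**Proof of Theorem 4.4.** Take $j=1$ without loss of generality.

First let $p_d=3/4\pm1/(8\sqrt n)$, and put the remaining mass on an instance with label set $\{2\}$. Le Cam's two-point bound for a Bernoulli mean gives error $\gtrsim n^{-1/2}$. Since $k\le d$, this proves the theorem for bounded $d$. Assume now that $d$ exceeds a large absolute constant.

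*Two random problems.* Extend the positive and negative parts of $\nu$ to probability measures $\mu_+$ and $\mu_-$ by adding mass at $(\lambda,K)=(0,1)$. Under hypothesis $\pm$, draw $(\lambda_x,K_x)\sim\mu_\pm$ independently for $1\le x<d$, and let $Y_x$ be a uniform $K_x$-subset of $[k]$. Set

$$\lambda_d=20n+d\lambda_0,\qquad Y_d=\{1\},\qquad W=\sum_{x=1}^d\lambda_x,\qquad p_x=\lambda_x/W .$$

Then $\pi_1=1-U/W$, where $U=\sum_{x=1}^{d-1}\lambda_x\mathbf 1(1\notin Y_x)$.

*The priors are separated.* By Lemma A.4, $W$ has the same mean $\bar W=\lambda_d+(d-1)\lambda_0/2$ under both hypotheses. The means $\bar U_\pm$ of $U$ differ by at least $(d-1)\lambda_0/82$. Both $U$ and $W$ have variance at most $81D^2d\lambda_0^2$.

Let $E$ be the event that $U$ and $W$ are both within $d\lambda_0/2000$ of their means. By Chebyshev's inequality, $E$ has probability at least $0.99$ under either hypothesis. On $E$ we have $p_d\ge1/2$, so the problem lies in $\mathcal P_1^\circ$.

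Put $\xi=d\lambda_0/\bar W$. The two centers $1-\bar U_\pm/\bar W$ are at least $\xi/100$ apart. Since $W\ge2\bar W/3$, on $E$ we have

$$\left|\frac UW-\frac{\bar U_\pm}{\bar W}\right|\le\frac{|U-\bar U_\pm|+|W-\bar W|}W\le\frac\xi{400}.$$

*The samples are close.* Observe $\mathrm{Poi}(W)$ examples from the random problem. The label sequences at the instances $x<d$ are independent, each with law $\int Q_{\lambda,K}\,d\mu_\pm$. The sequence at instance $d$ is independent of them and has the same law under both hypotheses. Given all the sequences, their interleaving is uniform. So the two experiments have total variation distance at most $dD2^{-D}\le D/d\le0.1$.

Since $W\ge20n$, there are fewer than $n$ examples with probability at most $0.06$.

*Conclusion.* Apply any estimator to the first $n$ examples and choose the hypothesis with the nearer center. Guess arbitrarily if there are too few examples. Under one hypothesis, this test errs with probability at least $0.45$.

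If the test errs, $E$ holds and there are enough examples, then $|\hat\pi_1-\pi_1|\ge\xi/400$. Given the problem and enough examples, the first $n$ of them form an ordinary training set. Hence

$$\sup_{\mathcal P_1^\circ}\mathbb E|\hat\pi_1-\pi_1|\ge0.38\cdot\frac\xi{400}\gtrsim\frac{d\lambda_0}{n+d\lambda_0}\gtrsim\min\left\{1,\frac{d\Lambda}n\right\}.$$

Together with the $n^{-1/2}$ bound, this proves the theorem. ∎

### A.4 Proof of Theorem 4.5

**Upper bound.** We have

$$\mathbb E\mathcal R(\hat f_{\rm AN})=\sum_xp_xK_x(1-p_x/K_x)^n\le k\sum_x\phi(p_x),\qquad\phi(p)=p(1-p/k)^n .$$

On $[0,k]$, the function $\phi$ is increasing and concave up to its maximum at $k/(n+1)$. So $\phi(\min\{p,k/(n+1)\})$ is a concave majorant of $\phi$. Jensen's inequality gives the bound $dk\,\phi(p_0)=B$.

**Lower bound.** Give mass $p_0$ to each $x<d$. Give the remaining mass to instance $d$, with $Y_d=\{1\}$. For $x<d$, let the $Y_x$ be independent uniform $k$-subsets of $[2k]$.

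Given $\mathcal D$, these sets remain independent. Each is uniform among the $k$-subsets containing the $s_x$ distinct labels observed at $x$. Let $y_{xj}=\mathbf 1(j\in Y_x)$ and $q_{xj}=\mathbb E[y_{xj}\mid\mathcal D]$. An unobserved label $j\le2k$ has $q_{xj}=(k-s_x)/(2k-s_x)\le1/2$. Therefore

$$\mathbb E\sum_{j\le2k}\min\{q_{xj},1-q_{xj}\}=\mathbb E(k-s_x)=k(1-p_0/k)^n .$$

The vector $\pi$ of priors takes at most $d^{2k}$ values. Put $q'_{xj}=\mathbb E[y_{xj}\mid\mathcal D,\pi]$. For each $j$, Pinsker's inequality and conditional independence give

$$2\sum_{x<d}\mathbb E(q_{xj}-q'_{xj})^2\le\sum_{x<d}I(y_{xj};\pi\mid\mathcal D)\le H(\pi)\le2k\log d,$$

where $I$ is mutual information and $H$ is entropy. By the Cauchy–Schwarz inequality, $\sum_{x<d}\mathbb E|q_{xj}-q'_{xj}|\le\sqrt{dk\log d}$.

A learner that sees $(\mathcal D,\pi)$ has conditional expected loss at least $\min\{q'_{xj},1-q'_{xj}\}$ at $(x,j)$. The vector $p$ is fixed, so it adds no information. The risk averaged over the label sets is therefore at least

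$$p_0\left[(d-1)k(1-p_0/k)^n-2k\sqrt{dk\log d}\right].$$

Finally, $(1-p_0/k)^n\ge(1-\frac1{n+1})^n\ge1/e$. Dividing by $B$ gives the stated factor. ∎
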